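# Limits of dimension-free differential privacy for discretised Langevin algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertazzi, Johnston, Roberts and Durmus (2025) showed that the final draw of the unadjusted Langevin algorithm (ULA) satisfies Rényi differential privacy (DP), with constants that depend neither on the dimension nor on the number of iterations. This paper asks how far that guarantee extends to other discretisations.

In a first part, we prove a dichotomy for algorithms that combine gradients and Gaussian noise linearly and have non-degenerate query points. An explicit condition on the coefficients decides between dimension-free Rényi DP and a complete loss of privacy in high dimension.

In a second part, we give matching upper and lower bounds for two-stage schemes with step size $\gamma$, dimension $d$ and gradient sensitivity $c$. We show that:

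1. the worst-case privacy loss of the randomised midpoint method contains an extra term of order $\min\{\gamma c^2/\delta,\gamma^2d\}$;
2. on smooth, strongly convex losses in high dimension, this method needs $\exp(\Theta(\gamma^2d))$ records to be Rényi private, while no number of records suffices for the stochastic Heun scheme;
3. releasing the Euler predictor of either scheme, instead of its state, restores dimension-free privacy.

## 1 Introduction

Langevin algorithms inject Gaussian noise at every step, and this noise can protect the data. For convex losses, the privacy loss of the final iterate remains bounded in time under suitable assumptions (Chourasia et al., 2021; Altschuler & Talwar, 2022; Bok et al., 2024). Bertazzi et al. (2025) obtained such a bound for Lipschitz, possibly non-convex perturbations of a strongly convex potential. They also bounded the privacy loss of the whole trajectory. All these bounds are free of the dimension.

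The method of Bertazzi et al. covers dynamics whose drift at time $t$ is evaluated at a time $\kappa(t)\le t$. This includes ULA and the Langevin diffusion, and the authors suggest that it applies much more widely. Many refined discretisations, however, look ahead: the gradient used in a step is evaluated at a point that already contains noise from that step. Two standard examples are the stochastic Heun scheme (Kloeden & Platen, 1992) and the randomised midpoint method (Shen & Lee, 2019), which we consider in its overdamped form (He et al., 2020). These schemes approximate the same private diffusion, so one might expect them to be private too.

To our knowledge this question has not been studied. Analyses of midpoint methods in information divergences (Altschuler & Chewi, 2024; Zhang, 2025) concern the discretisation error. The closest lower bounds are those of Annamalai (2024) and Cebere et al. (2024). They design non-convex losses for which the last iterate of an Euler-type scheme leaks as much as its trajectory. Our examples are strongly convex, and one iterate can leak arbitrarily more than the entire trajectory of ULA.

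**Contributions of this work.** The first part (Section 3) treats general linear algorithms. Theorem 3.1 shows that they have dimension-free privacy exactly when some Gaussian component reaches the output without an accompanying gradient term.

The second part concerns two-stage Langevin schemes. Section 4 proves upper bounds, shows that the predictor is private, and constructs the potentials behind our lower bounds. Section 5 determines the worst-case privacy loss up to constant factors and an additive logarithmic term (Theorem 5.2). It also determines the effect of the dataset size (Theorem 5.3). The lower bounds hold at every iteration $n\ge2$, for smooth potentials with condition number at most three.

Several ingredients have precedents. Our coupling is a discrete form of the perturbation trick of Bertazzi et al. Noise that passes through a gradient picks up a Jacobian, as is familiar from objective perturbation (Chaudhuri et al., 2011). Potentials with ripples finer than the step size appear, for another purpose, in Kong & Tao (2020). Our test reads the low-order digits of the output, like the floating-point attack of Mironov (2012), although we work in exact arithmetic.

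## 2 Preliminaries

A model assigns to each dataset $\mathcal D$ a continuously differentiable potential $U_{\mathcal D}:\mathbb R^d\to\mathbb R$, with posterior $\pi_{\mathcal D}\propto e^{-U_{\mathcal D}}$. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(\mathcal A(\mathcal D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathcal D')\in E)+\delta$$
for all events $E$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record. It is $(\alpha,\varepsilon)$-Rényi DP if $\mathsf D_\alpha(\mathcal A(\mathcal D)\|\mathcal A(\mathcal D'))\le\varepsilon$ for all such pairs. Here
$$\mathsf D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int\Big(\frac{\mathrm dP}{\mathrm dQ}\Big)^\alpha\mathrm dQ,\qquad\alpha>1,$$
and we identify random variables with their laws.

**Assumption 2.1.** There are constants $0<a\le L$ and $c>0$ with the following property. For each adjacent pair $\mathcal D,\mathcal D'$ there is an $a$-strongly convex function $K$, with $L$-Lipschitz gradient, such that $|\nabla U_{\mathcal D}-\nabla K|\le c$ and $|\nabla U_{\mathcal D'}-\nabla K|\le c$ everywhere.

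When one $K$ serves for all datasets, this is Assumption 5.1 of Bertazzi et al. Our lower bounds use a smaller class.

**Definition 2.2.** A model is *regular with constant $c$* if Assumption 2.1 holds with a single $K$, and $K$ and all $U_{\mathcal D}$ are $C^\infty$ with Hessians between $\frac12I$ and $\frac32I$.

We use the following standard facts (van Erven & Harremoës, 2014; Mironov, 2017).

- **(F1)** $\mathsf D_\alpha$ is non-decreasing in $\alpha$ and is not increased by post-processing. Moreover, $(2,\varepsilon)$-Rényi DP implies $(\varepsilon+\log(1/\delta),\delta)$-DP.
- **(F2)** The map $(P,Q)\mapsto e^{(\alpha-1)\mathsf D_\alpha(P\|Q)}$ is jointly convex.
- **(F3)** $\mathsf D_\alpha(P\|Q)\le\frac{\alpha-1/2}{\alpha-1}\mathsf D_{2\alpha}(P\|R)+\mathsf D_{2\alpha-1}(R\|Q)$.
- **(F4)** $\mathsf D_\alpha(P\|Q)\ge\frac{\alpha}{\alpha-1}\log P(E)-\log Q(E)$ whenever $P(E)>0$.
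- **(F5)** Suppose that, given the same past, the $j$-th terms of two sequences are Gaussian with covariance $\sigma_j^2I$ and means at most $\Delta_j$ apart. Then the divergence between the sequences is at most $\frac\alpha2\sum_j\Delta_j^2/\sigma_j^2$.

The next lemma is the Girsanov argument of Bertazzi et al. in discrete time.

**Lemma 2.3.** Let $z=(z_j)$ be finitely many independent standard Gaussian vectors. Let $v_j$ be a function of $(z_l)_{l<j}$, with $\sum_j|v_j|^2\le\mu^2$. If $F(z)=F'(z+v)$, then $\mathsf D_\alpha(F(z)\|F'(z))\le\alpha\mu^2/2$.

*Proof.* Define $\mathrm d\mathbb Q/\mathrm d\mathbb P=\exp(-\langle v,z\rangle-|v|^2/2)$. Under $\mathbb Q$ the sequence $z+v$ is standard Gaussian, so $F(z)$ has the law that $F'(z)$ has under $\mathbb P$. Since $\exp((\alpha-1)\langle v,z\rangle-(\alpha-1)^2|v|^2/2)$ has mean one,
$$\mathbb E\big[(\mathrm d\mathbb P/\mathrm d\mathbb Q)^{\alpha-1}\big]\le e^{\alpha(\alpha-1)\mu^2/2}.$$
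The claim follows from (F1). ∎

We call $\sum_j|v_j|^2$ the *cost* of the shift.

## 3 From the coefficients of an algorithm to its privacy

Let $U_{\mathcal D}(x)=|x|^2/2+V_{\mathcal D}(x)$. Consider an algorithm that evaluates the gradient at points $Y_1,\dots,Y_N$ and outputs $X$. Suppose each of these vectors is a linear combination, with fixed scalar coefficients, of standard Gaussian vectors, earlier query points and the gradients there. Unrolling the recursion gives
$$Y_j=G_j+\sum_{l<j}a_{jl}\nabla V_{\mathcal D}(Y_l),$$
where $(G_1,\dots,G_N)$ is centred Gaussian with covariance $\Sigma\otimes I_d$. We assume that the query points are *non-degenerate*, meaning that $\Sigma$ is invertible.

Regressing the Gaussian part of $X$ on the $G_j$, and then eliminating the $G_j$, we obtain
$$X=\sum_{j=1}^N\big(r_jY_j+q_j\nabla V_{\mathcal D}(Y_j)\big)+\varsigma Z.\tag{1}$$
Here $\varsigma\ge0$ and $Z$ is a standard Gaussian independent of the queries. We exclude the trivial case in which $\varsigma$ and all $r_j$ vanish.

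**Theorem 3.1.** There are constants $C,c_*>0$, depending only on the coefficients, for which the following holds.

1. Suppose that $\varsigma>0$, or that some $j$ has $r_j\ne0$ and $q_j=0$. If $|\nabla V_{\mathcal D}|\le c$ for all $\mathcal D$, then $X$ is $(\alpha,C\alpha c^2)$-Rényi DP for all $\alpha>1$ and all $d$.
2. Otherwise, for every $c>0$ and $d\ge1$, there is a regular model with constant $c$ and $K=|x|^2/2$ in which the outputs on two adjacent datasets are at total variation distance at least $1-2e^{-c_*d}$.

*Proof.* In the first case a Gaussian component of (1) masks the gradient terms. In the second, we give $V_{\mathcal D}$ one ripple for each coefficient $r_j$, and together these create a high Fourier mode in the law of $X$. Details are in Appendix A. ∎

ULA with a Gaussian initial state falls under the first case. The theorem does not settle schemes with random coefficients, where $\varsigma$ can be arbitrarily small. Nor does it settle schemes that make more queries than they draw Gaussian vectors. The next two sections treat a standard example of each.

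## 4 Characterising the privacy of two-stage schemes

Fix $b\in[\frac12,1]$. Let $(s_k)$ be i.i.d. in $[0,1]$, set $u_k=1-s_k$, and let $z_k,z_k'$ be standard Gaussian vectors, all independent. Starting from $x_0=0$, define
$$\begin{aligned}
y_k&=x_{k-1}-u_k\gamma\nabla U_{\mathcal D}(x_{k-1})+\sqrt{2u_k\gamma}\,z_k,\\
\hat x_k&=y_k-s_k\gamma\nabla U_{\mathcal D}(x_{k-1})+\sqrt{2s_k\gamma}\,z_k',\\
x_k&=\hat x_k-b\gamma\big(\nabla U_{\mathcal D}(y_k)-\nabla U_{\mathcal D}(x_{k-1})\big).
\end{aligned}\tag{2}$$

The *predictor* $\hat x_k$ is an Euler step from $x_{k-1}$. The number $s_k$ is the fraction of the noise that arrives after the last gradient evaluation. Three choices are of interest:

- $s_k=1$ gives ULA;
- $b=1$ with $s_k$ uniform gives the randomised midpoint method;
- $b=\frac12$ with $s_k=0$ gives the stochastic Heun scheme.

The $s_k$ are never released. Eliminating the predictor gives the analogue of (1):
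$$x_k=y_k-b\gamma\nabla U_{\mathcal D}(y_k)+(b-s_k)\gamma\nabla U_{\mathcal D}(x_{k-1})+\sqrt{2s_k\gamma}\,z_k'.\tag{3}$$

### 4.1 Privacy guarantees

In this subsection, Assumption 2.1 holds, $\gamma\le a/(100L^2)$, and $C$ depends only on $a$ and $L$.

**Proposition 4.1 (Privacy of the states).** Fix $s_1,\dots,s_n$ and adjacent datasets $\mathcal D,\mathcal D'$.

1. $\mathsf D_\alpha(x_n^{\mathcal D}\|x_n^{\mathcal D'})\le C\alpha c^2(1+\gamma/s_n)$.
2. If $\nabla U_{\mathcal D}$ and $\nabla U_{\mathcal D'}$ are $L$-Lipschitz, then $\mathsf D_2(x_n^{\mathcal D}\|x_n^{\mathcal D'})\le C(c^2+\gamma^2d)$.
3. The divergence of order $\alpha$ between the two paths $(x_1,\dots,x_n)$ is at most $5\alpha\gamma c^2\sum_{k\le n}1/s_k$.

**Theorem 4.2 (Privacy of the predictors).** For any law of the $s_k$ and all $\alpha>1$, the predictor $\hat x_n$ is $(\alpha,C\alpha c^2)$-Rényi DP. The sequence $(\hat x_1,\dots,\hat x_n)$ is $(\alpha,36\alpha n\gamma c^2)$-Rényi DP.

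*Proof of both results.* A discrepancy created by looking ahead can be cancelled with the noise of the following step. Only the discrepancy of the last step has to be cancelled with $z_n'$ alone. Details are in Appendix B.2. ∎

Releasing the predictors requires no extra gradient evaluations and does not change the chain. When the gradient is $L$-Lipschitz,
$$\|\hat x_k-x_k\|_{L^2}\le\gamma L\big(\gamma\|\nabla U_{\mathcal D}(x_{k-1})\|_{L^2}+\sqrt{2\gamma d}\big).$$
This error does not accumulate over the steps.

### 4.2 A resonance in one dimension

Suppose the derivative $f=U'$ has a fine ripple. The map $y\mapsto y-b\gamma f(y)$ in (3) then imprints a periodic pattern, of relative size $\gamma$, on the law of the output. The hidden term $f(x_{n-1})$ blurs this pattern when it is very fine. We prevent the blurring with a second, slower ripple.

Fix $\xi\ge1/\gamma$ and put $\nu=b\gamma\xi$. Set
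$$(\theta,\omega)=\begin{cases}(\tfrac18,\ \xi-\nu)&\text{if }\gamma\nu^2\ge6,\\(0,\ \xi)&\text{otherwise.}\end{cases}$$
For $0<\tau\le\frac18$, define
$$f_0(t)=t-\frac{\theta}{\nu}\sin\nu t,\qquad f_1(t)=f_0(t)+\frac{\sin\omega t}{8\xi},\qquad f_2(t)=f_1(t)+\tau\sin t.$$
All three functions vanish at zero and have derivatives in $[\frac12,\frac32]$.

**Lemma 4.3.** There are universal constants $\gamma_0,c_0\in(0,1)$ such that the following holds for $\gamma\le\gamma_0$, $n\ge2$, $d=1$ and any fixed $s_1,\dots,s_n$.

1. If $U'=f_0$, then $\mathbb E\cos(\xi x_n)\le c_0\gamma/4$.
2. If $U'=f_1$ and $s_n\gamma\xi^2\le1$, then $\mathbb E\cos(\xi x_n)\ge c_0\gamma$.
3. If $U'=f_2$ and $\nu\tau\ge\gamma^{-8}$, then $\mathbb E\cos(\xi x_n)\le c_0\gamma/4$.

*Proof.* We expand the characteristic function of (3) in Bessel series. Details are in Appendix B.3. ∎

Thus a change of size $1/\xi$ in the gradient switches the pattern on, and a tiny, slowly varying change switches it off again.

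## 5 Lower bounds in the strongly convex setting

From now on $\gamma\le\gamma_0$, where we take $\gamma_0\le1/450$, and $n\ge2$. We put $c_1=c_0^2/32$. The constant $C$ and the constants implicit in $\asymp$ are universal.

### 5.1 Sampling from Bayesian posteriors

**Theorem 5.1.** Let $c>0$ and $d\ge1$. Let $\sigma\in(0,\gamma]$ satisfy $p:=\mathbb P(s_1\le\sigma)>0$, and put
$$H=c_1\min\{\gamma c^2/\sigma,\ \gamma^2d\}.$$
There is a regular model with constant $c$ for which the following statements hold.

1. If $x_n$ is $(\alpha,\varepsilon)$-Rényi DP, then $\varepsilon\ge H-\frac\alpha{\alpha-1}\log(2/p)$.
2. If $x_n$ is $(\varepsilon,\delta)$-DP with $0<4\delta\le p$, then $\varepsilon\ge H-\log(1/\delta)$.
3. If $(x_1,\dots,x_n)$ is $(\varepsilon,\delta)$-DP with $0<4\delta\le1-(1-p)^{n-1}$, then $\varepsilon\ge H-\log(n/\delta)$.

*Proof.* The two datasets use $f_1$ and $f_0$ in as many coordinates as the gradient bound allows. The test averages $\cos(\xi\,\cdot)$ over those coordinates. Details are in Appendix C.1. ∎

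Letting $d\to\infty$ and then $\sigma\to0$ shows that neither the randomised midpoint method nor the Heun scheme has a dimension-free Rényi guarantee. This is so for every order $\alpha>1$, however small $c$ and $\gamma$ are.

Let $\varepsilon^*$ be the least $\varepsilon$ such that $x_n$ is $(\varepsilon,\delta)$-DP for all regular models with constant $c$ in dimension $d$. Define $\varepsilon^*_{\rm path}$ likewise for the path, with the guarantee required in every dimension.

**Theorem 5.2.** Let $n\gamma\ge1$ and $0<\delta\le\frac1{16}$. Then
$$\varepsilon^*+\log\frac1\delta\ \asymp\ c^2+\log\frac1\delta+\begin{cases}0&\text{for ULA},\\ \min\{\gamma c^2/\delta,\ \gamma^2d\}&\text{for the randomised midpoint method},\\ \gamma^2d&\text{for the Heun scheme.}\end{cases}$$
If also $\delta\log n\le1$, the randomised midpoint method satisfies
$$\varepsilon^*_{\rm path}+\log\frac n\delta\ \asymp\ \frac{n\gamma c^2}{\delta}+\log\frac n\delta.$$

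*Proof.* We combine Proposition 4.1 with Theorem 5.1 and a Gaussian example. Details are in Appendix C.2. ∎

### 5.2 The effect of the dataset size

In Theorem 5.1 the rapid oscillation belongs to the data term. We now move it into the regulariser.

Let $U_{\mathcal D}=\frac1m\sum_{j=1}^m\ell(\cdot,\zeta_j)$ for $\mathcal D=(\zeta_1,\dots,\zeta_m)$. Call $\ell$ *admissible* if each $\ell(\cdot,\zeta)$ is $C^\infty$ with Hessian between $\frac12I$ and $\frac32I$, and $|\nabla\ell(x,\zeta)-\nabla\ell(x,\zeta')|\le1$ for all $x,\zeta,\zeta'$. Assumption 2.1 then holds with $c=1/m$. Hence the final draw of ULA, and the final predictor of any scheme (2), are $(\alpha,C\alpha/m^2)$-Rényi DP.

**Theorem 5.3.** For each of the two schemes below and all $m,d\ge1$, there is an admissible loss
$$\ell(x,\zeta)=K(x)-\frac{\zeta}{8\sqrt d}\sum_{l=1}^d\cos x^{(l)},\qquad\zeta\in\{0,1\},$$
and a pair of adjacent datasets of size $m$ such that:

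1. for the Heun scheme, the laws of $x_n^{\mathcal D}$ and $x_n^{\mathcal D'}$ are at total variation distance at least $1-2e^{-c_1\gamma^2d}$;
2. for the randomised midpoint method, $\mathsf D_2(x_n^{\mathcal D}\|x_n^{\mathcal D'})\ge c_1\gamma^2d-C\log(md/\gamma)$.

Conversely, if $\log m\ge C(1+\gamma^2d)$, the final draw of the randomised midpoint method is $(2,1)$-Rényi DP for every admissible loss.

*Proof.* The two datasets now use $f_1$ and $f_2$. Details are in Appendix C.3. ∎

Once $\gamma^2d$ exceeds a large multiple of $\log(1/\gamma)$, the number of records needed for worst-case $(2,1)$-Rényi DP is therefore as follows.

| Released quantity | Records needed |
|---|---|
| Final draw of ULA, or any final predictor | $O(1)$ |
| Final draw of the randomised midpoint method | $\exp(\Theta(\gamma^2d))$ |
| Final draw of the Heun scheme | no number suffices |

### 5.3 Commentary on the bounds

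Regular models satisfy the hypotheses of Theorems 5.2 and 5.4 of Bertazzi et al. Our results show that both theorems fail when ULA is replaced by either look-ahead scheme, even with added smoothness and strong convexity. For the randomised midpoint method, the best dimension-free substitute has $\varepsilon$ growing like $1/\delta$, compared with $\sqrt{\log(1/\delta)}$ for ULA.

These are worst-case statements, and our constants are small. The potentials depend on the parameters of the algorithm and have large third derivatives. The term $\gamma^2d$ is large only when $\gamma\gg d^{-1/2}$, which includes fixed step sizes in high dimension. Because of its additive logarithm, Theorem 5.2 does not determine $\varepsilon^*$ when that quantity is below $\log(1/\delta)$.

## 6 Conclusions

Dimension-free privacy of a diffusion need not pass to its discretisations. For two-stage schemes, the privacy of the final draw is governed by the noise that follows the last gradient evaluation, and releasing the predictor removes the problem. We have not treated kinetic schemes, minibatch gradients, or the extension of Theorem 3.1 to degenerate query points.

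## References

- Altschuler, J. M. and Chewi, S. Shifted composition III: local error framework for KL divergence. Preprint, 2024.
- Altschuler, J. M. and Talwar, K. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. arXiv:2205.13710, 2022.
- Annamalai, M. S. M. S. It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496, 2024.
- Bertazzi, A., Johnston, T., Roberts, G. O. and Durmus, A. Differential privacy guarantees of Markov chain Monte Carlo algorithms. arXiv:2502.17150, 2025.
- Bok, J., Su, W. and Altschuler, J. M. Shifted interpolation for differential privacy. arXiv:2403.00278, 2024.
- Cebere, T., Bellet, A. and Papernot, N. Tighter privacy auditing of DP-SGD in the hidden state threat model. arXiv:2405.14457, 2024.
- Chaudhuri, K., Monteleoni, C. and Sarwate, A. D. Differentially private empirical risk minimization. *JMLR*, 2011.
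- Chourasia, R., Ye, J. and Shokri, R. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. arXiv:2102.05855, 2021.
- van Erven, T. and Harremoës, P. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.
- He, Y., Balasubramanian, K. and Erdogdu, M. A. On the ergodicity, bias and asymptotic normality of randomized midpoint sampling method. *NeurIPS*, 2020.
- Kloeden, P. E. and Platen, E. *Numerical Solution of Stochastic Differential Equations*. Springer, 1992.
- Kong, L. and Tao, M. Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. *NeurIPS*, 2020.
- Landau, L. J. Bessel functions: monotonicity and bounds. *J. London Math. Soc.*, 2000.
- Mironov, I. On significance of the least significant bits for differential privacy. *CCS*, 2012.
- Mironov, I. Rényi differential privacy. *CSF*, 2017.
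- Ramer, R. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 1974.
- Shen, R. and Lee, Y. T. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.
- Zhang, M. S. Analysis of Langevin midpoint methods using an anticipative Girsanov theorem. Preprint, 2025.

## Appendix A Proof of Theorem 3.1

**The private case.** Write $P\approx Q$ if both $\mathsf D_\alpha(P\|Q)$ and $\mathsf D_\alpha(Q\|P)$ are at most $C\alpha c^2$ for all $\alpha>1$. By (F1) and (F3), this relation is transitive at the price of a larger $C$.

Let $V=V_{\mathcal D}$. The points $(Y_l)_{l<j}$ and $(G_l)_{l<j}$ determine each other, and $|Y_l-G_l|\le Cc$. Given the earlier queries, $Y_j$ is therefore Gaussian, with the covariance it would have for $V=0$ and a mean that differs by at most $Cc$. By (F5),
$$(Y_1,\dots,Y_N)\approx(G_1,\dots,G_N).\tag{4}$$
It follows that $X\approx X':=\sum_j(r_jG_j+q_j\nabla V(G_j))+\varsigma Z$.

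Let $X''=\sum_jr_jG_j+\varsigma Z$. If $\varsigma>0$, condition on all the $G_l$. If instead $r_j\ne0=q_j$, condition on $(G_l)_{l\ne j}$. In either case $X'$ and $X''$ become Gaussian, with the same positive variance and means at most $Cc$ apart. Thus $X'\approx X''$ by (F5) and (F2). The law of $X''$ does not depend on the dataset, which proves the claim.

**The non-private case.** Let $\mathcal R=\{|r_j|:r_j\ne0\}$. For parameters $\theta,\xi>0$, set
$$S(t)=\sum_{\rho\in\mathcal R}\sin\rho t,\qquad h(t)=\theta S(\xi t)/\xi.$$
Take $V_{\mathcal D'}=0$, and let $\nabla V_{\mathcal D}$ apply $h$ to each coordinate. The coordinates of $X$ are then i.i.d., so we first consider $d=1$.

Under $\mathcal D$, equation (1) gives
$$e^{i\xi X}=\prod_jA_j(\xi Y_j),\qquad A_j(t)=e^{ir_jt}\,e^{i\theta q_jS(t)}.$$
Expanding the second exponential writes $A_j$ as an absolutely convergent combination of functions $e^{i\lambda t}$, with real coefficients. Its constant term is
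$$\bar A_j=\begin{cases}-\operatorname{sgn}(r_j)\,\theta q_j/2+O(\theta^2)&\text{if }r_j\ne0,\\1+O(\theta)&\text{if }r_j=0.\end{cases}$$
Since $q_j\neq0$ whenever $r_j\neq0$, we can fix $\theta$ so small that $A:=\prod_j\bar A_j\ne0$ and $|h'|\le\frac12$.

Now let $\xi\to\infty$. Then $\|h\|_\infty\to0$, so (4) and Pinsker's inequality show that the law of $(Y_j)$ tends to that of $(G_j)$ in total variation. Since $\Sigma$ is invertible, $\mathbb Ee^{i\xi\sum_j\lambda_jG_j}\to0$ for each $\lambda\ne0$. Dominated convergence gives $\mathbb E\cos\xi X\to A$. Under $\mathcal D'$ the output is a non-degenerate Gaussian, so $\mathbb E\cos\xi X\to0$.

Given $c$ and $d$, choose $\xi$ so large that these two means differ by at least $|A|/2$ and $\sqrt d\,\|h\|_\infty\le c$. The model is regular with constant $c$. By Hoeffding's inequality, thresholding $d^{-1}\sum_l\cos\xi X^{(l)}$ midway between the means errs with probability at most $e^{-A^2d/32}$ under each dataset. ∎

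## Appendix B Proofs and auxiliary results for Section 4

### B.1 One step is close to a Gaussian step

The next lemma rests on the finite-dimensional case of the change-of-variables formula of Ramer (1974).

**Lemma B.1.** Let $Z$ be standard Gaussian in $\mathbb R^k$. Let $\phi:\mathbb R^k\to\mathbb R^k$ be $\lambda$-Lipschitz, with $\phi(0)=0$ and $\lambda\le1/100$. Then $\mathsf D_6$ between $Z+\phi(Z)$ and $Z$ is at most $29\lambda^2k$ in both directions.

*Proof.* For $|t|\le12$, the map $z\mapsto z+t\phi(z)$ is a bi-Lipschitz bijection. Put
$$\Lambda_t(z)=t\langle z,\phi(z)\rangle+\tfrac{t^2}2|\phi(z)|^2-\log\det(I+t\nabla\phi(z)).$$
A change of variables gives $\mathbb Ee^{-\Lambda_t(Z)}=1$. It also shows that the density ratio of $Z+\phi(Z)$ to $Z$, at the point $z+\phi(z)$, equals $e^{\Lambda_1(z)}$. The two divergences are therefore $\frac15\log\mathbb Ee^{q\Lambda_1(Z)}$ for $q=5$ and $q=-6$.

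For $\|M\|\le\frac12$ we have $|\log\det(I+M)-\operatorname{tr}M|\le k\|M\|^2$. The first-order terms cancel in $2q\Lambda_1+\Lambda_{-2q}$, leaving
$$2q\Lambda_1+\Lambda_{-2q}\le66\lambda^2|z|^2+156\lambda^2k.$$
Using Cauchy–Schwarz and $\mathbb Ee^{66\lambda^2|Z|^2}\le e^{132\lambda^2k}$, we conclude that
$$\mathbb Ee^{q\Lambda_1}\le\big(\mathbb Ee^{-\Lambda_{-2q}}\big)^{1/2}\big(\mathbb Ee^{2q\Lambda_1+\Lambda_{-2q}}\big)^{1/2}\le e^{144\lambda^2k}.\qquad∎$$

Define $\tilde x_k$ by the last line of (2), with $\nabla U(y_k)$ replaced by $\nabla U(y_k^0)$, where $y_k^0=x_{k-1}-u_k\gamma\nabla U(x_{k-1})$. Given $x_{k-1}$ and $s_k$, the vector $\tilde x_k$ is Gaussian with covariance $2\gamma I$.

**Lemma B.2.** Suppose $\nabla U$ is $L$-Lipschitz and $\gamma L\le1/100$. Given $x_{k-1}$ and $s_k$, the divergence $\mathsf D_6$ between $x_k$ and $\tilde x_k$ is at most $58\gamma^2L^2d$ in both directions.

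*Proof.* We have $x_k=\tilde x_k+\sqrt{2\gamma}\,\psi(z_k)$, where
$$\psi(z)=-b\sqrt{\gamma/2}\,\big(\nabla U(y_k^0+\sqrt{2u_k\gamma}\,z)-\nabla U(y_k^0)\big).$$
This function is $\gamma L$-Lipschitz and vanishes at zero.

The vector $\tilde x_k$ is a constant plus $\sqrt{2\gamma}(\sqrt{u_k}z_k+\sqrt{s_k}z_k')$. Applying the same affine map to $(z_k,z_k')+(\sqrt{u_k}\psi(z_k),\sqrt{s_k}\psi(z_k))$ gives $x_k$. Now use Lemma B.1 in dimension $2d$, and (F1). ∎

### B.2 Proofs of Proposition 4.1 and Theorem 4.2

Fix the $s_k$. For Theorem 4.2 this suffices by (F2).

Run $x_k$ with dataset $\mathcal D$. Run a second chain $\bar x_k$ with dataset $\mathcal D'$ and shifted noises
$$z_k+\sqrt{u_k\gamma/2}\,w_k,\qquad z_k'+\sqrt{s_k\gamma/2}\,w_k,$$
where $w_k$ is determined before step $k$. This shift costs $\gamma|w_k|^2/2$. Put
$$e_k=x_k-\bar x_k,\qquad g_k=\nabla U_{\mathcal D}(x_{k-1})-\nabla U_{\mathcal D'}(\bar x_{k-1}),\qquad g_k'=\nabla U_{\mathcal D}(y_k)-\nabla U_{\mathcal D'}(\bar y_k).$$
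Then
$$y_k-\bar y_k=e_{k-1}-u_k\gamma(g_k+w_k),\qquad e_k=e_{k-1}-\gamma w_k-\gamma\big((1-b)g_k+bg_k'\big),\tag{5}$$
while $|g_k|\le L|e_{k-1}|+2c$ and $|g_k'|\le L|y_k-\bar y_k|+2c$.

**Steps without a shift.** Every difference $\nabla K(x)-\nabla K(x')$ equals $M(x-x')$ for some symmetric $M$ with $aI\preceq M\preceq LI$. To see this, average the Hessian along the segment, mollifying $K$ if necessary. For $w_k=0$, equation (5) therefore gives
$$|e_k|\le(1-a\gamma)|e_{k-1}|+2\gamma c+\gamma^2L|g_k|\le(1-a\gamma/2)|e_{k-1}|+3\gamma c.$$
Hence $|e_k|\le R_0:=6c/a$ as long as no shift has been used.

**Steps with a shift.** Put $R_1=2(LR_0+2c)$, and note that $\gamma R_1\le R_0$. On the last $\min\{n-1,\lceil1/\gamma\rceil\}$ steps before step $n$, let $\gamma w_k$ be the projection of $e_{k-1}$ onto the centred ball of radius $\gamma(R_0+R_1)$.

If $|e_{k-1}|\le R_0$, then $|g_k|\le R_1/2$ and $|y_k-\bar y_k|\le R_0+\gamma R_1/2$, so $|g_k'|\le R_1$. Consequently
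$$|e_k|\le\max\{|e_{k-1}|-\gamma R_0,\ \gamma R_1\}.$$
Since $e_0=0$, we obtain $|e_{n-1}|\le\gamma R_1$ for every $n$. The cost so far is at most $(1+\gamma)(R_0+R_1)^2/2\le Cc^2$.

**Proposition 4.1(1).** Take $w_n=0$. The final discrepancy has norm at most $2\gamma R_1$ and does not depend on $z_n'$. Cancel it by shifting $z_n'$ alone, at cost at most $2\gamma R_1^2/s_n$. Lemma 2.3 gives the claim.

**The final predictor and Proposition 4.1(2).** For both $\hat x_n$ and $\tilde x_n$, the conditional means under the two chains differ by at most $2\gamma R_1$. This difference is known before step $n$, so some $w_n$ with $|w_n|\le2R_1$ cancels it. Both outputs are therefore $(\alpha,C\alpha c^2)$-Rényi DP.

Two applications of (F3) give
$$\mathsf D_2(x_n^{\mathcal D}\|x_n^{\mathcal D'})\le\tfrac32\mathsf D_4(x_n^{\mathcal D}\|\tilde x_n^{\mathcal D})+\tfrac54\mathsf D_6(\tilde x_n^{\mathcal D}\|\tilde x_n^{\mathcal D'})+\mathsf D_5(\tilde x_n^{\mathcal D'}\|x_n^{\mathcal D'}).$$
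The middle term is at most $Cc^2$. The others are at most $C\gamma^2d$, by Lemma B.2 and (F2).

**Proposition 4.1(3).** Release the $y_k$ as well. Given the same past, the means of $y_k$ differ by at most $2u_k\gamma c$, and its variance is $2u_k\gamma$. By (3), the means of $x_k$ then differ by at most $4\gamma c$, and its variance is $2s_k\gamma$. By (F5), step $k$ contributes at most
$$\tfrac\alpha2\big(2u_k\gamma c^2+8\gamma c^2/s_k\big)\le5\alpha\gamma c^2/s_k.$$

**The sequence of predictors.** Take $w_k=e_{k-1}/\gamma-g_k$ at every step, so that the predictors of the two chains coincide. Equation (5) becomes
$$y_k-\bar y_k=s_ke_{k-1},\qquad e_k=b\gamma(g_k-g_k').$$
Thus $|e_k|\le\gamma(2L|e_{k-1}|+4c)$. By induction $|e_k|\le8\gamma c$, and so $|w_k|\le12c$. The total cost is at most $72n\gamma c^2$, and Lemma 2.3 applies. ∎

### B.3 Proof of Lemma 4.3

Let $f\in\{f_0,f_1,f_2\}$. All implicit constants are universal, and $\gamma$ is small enough.

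**A moment bound.** If $\|x_{k-1}\|_{L^2}\le2$, then $\|\hat x_k\|_{L^2}^2\le4(1-\gamma/2)^2+2\gamma$ and $\|x_k-\hat x_k\|_{L^2}=O(\gamma^{3/2})$. Hence $\|x_k\|_{L^2}\le2-\gamma/2+O(\gamma^{3/2})$, and by induction
$$\|x_k\|_{L^2}\le2\quad\text{for all }k.\tag{6}$$
This uses only $f(0)=0$ and $f'\in[\frac12,\frac32]$.

**The characteristic function.** Write $x=x_{n-1}$, $y=y_n$, $s=s_n$ and $B_f(t)=e^{i\xi t-i\nu f(t)}$. By (3),
$$\chi_f:=\mathbb Ee^{i\xi x_n}=e^{-s\gamma\xi^2}\,\mathbb E\big[e^{i(\nu-s\gamma\xi)f(x)}B_f(y)\big].\tag{7}$$
For our three functions,
$$B_{f_0}(t)=e^{i(\xi-\nu)t}e^{i\theta\sin\nu t},\qquad B_{f_1}(t)=B_{f_0}(t)e^{-i(b\gamma/8)\sin\omega t},\qquad B_{f_2}(t)=B_{f_1}(t)e^{-i\nu\tau\sin t}.$$

If $s\ge\frac12$, then $|\chi_f|\le e^{-1/(2\gamma)}=O(\gamma^2)$. This case cannot occur in the second claim, where $s\le\gamma$. We therefore assume $s<\frac12$. Given $x$, the variable $y$ is Gaussian with variance at least $\gamma$, so
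$$\big|\mathbb E[e^{i\lambda y}\mid x]\big|\le e^{-\gamma\lambda^2/2}\qquad(\lambda\in\mathbb R).\tag{8}$$

We use the expansion $e^{i\rho\sin t}=\sum_{j\in\mathbb Z}J_j(\rho)e^{ijt}$ together with two bounds, valid for all integers $j$ and real $\rho\ne0$:
$$|J_j(\rho)|\le\frac{(|\rho|/2)^{|j|}}{|j|!},\qquad|J_j(\rho)|\le|\rho|^{-1/3}.$$
The first is classical, and the second follows from Landau (2000). The first gives $\sum_{j\ne0}|J_j(\rho)|\le0.13$ for $|\rho|\le\frac18$.

**The function $f_0$.** For every $\lambda\ge0$,
$$\big|\mathbb E[e^{i\lambda y}B_{f_0}(y)\mid x]\big|\le\sum_j|J_j(\theta)|\,e^{-\gamma(\lambda+\xi+(j-1)\nu)^2/2}=O(\gamma^2).\tag{9}$$
Indeed, for $|j|\le1/(4\gamma)$ the frequency is at least $\xi/2$, so the exponential is at most $e^{-1/(8\gamma)}$. The remaining coefficients sum to $O(16^{-1/(4\gamma)})$.

This estimate uses only (8), so it holds whichever $f$ drives the chain. Taking $\lambda=0$ gives $\chi_{f_0}=O(\gamma^2)$.

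**The function $f_2$.** The function $B_{f_1}$ is a combination of exponentials $e^{i\lambda t}$ whose coefficients have absolute sum at most $2$. For every real $\lambda$,
$$\big|\mathbb E[e^{i\lambda y-i\nu\tau\sin y}\mid x]\big|\le(\nu\tau)^{-1/3}\sum_je^{-\gamma(\lambda-j)^2/2}=O(\gamma^{8/3-1/2}).$$
Hence $\chi_{f_2}=O(\gamma^2)$.

**The function $f_1$.** Uniformly in $t$,
$$e^{-i(b\gamma/8)\sin\omega t}=1-\tfrac{b\gamma}{16}e^{i\omega t}+\tfrac{b\gamma}{16}e^{-i\omega t}+O(\gamma^2).$$
By (9), the first two terms contribute $O(\gamma^2)$ to (7). Since $s\gamma\xi\le1/\xi\le\gamma$, we also have
$$|(\nu-s\gamma\xi)f_1(x)-\nu f_0(x)|\le\gamma(1+2|x|).$$
Together with (6), this gives
$$\chi_{f_1}=e^{-s\gamma\xi^2}\,\tfrac{b\gamma}{16}\,\mathcal I+O(\gamma^2),\qquad\mathcal I=\mathbb E\big[e^{i\nu f_0(x)}e^{-i\omega y}B_{f_0}(y)\big].\tag{10}$$
It remains to bound $\operatorname{Re}\mathcal I$ from below.

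*Case $\gamma\nu^2<6$.* Here $\theta=0$ and $\omega=\xi$, so
$$\mathcal I=\mathbb Ee^{i\nu(x-y)}=e^{-u_n\gamma\nu^2}\,\mathbb Ee^{iu_n\gamma\nu f_1(x)}.$$
As $\gamma\nu\le\sqrt{6\gamma}$, the bound (6) yields $\operatorname{Re}\mathcal I\ge e^{-6}-O(\sqrt\gamma)$.

*Case $\gamma\nu^2\ge6$.* Here $\theta=\frac18$ and $\omega=\xi-\nu$, so
$$\mathcal I=\mathbb E\big[e^{i\nu x-i\theta\sin\nu x}\,e^{i\theta\sin\nu y}\big].$$
By (8), $\mathbb E[e^{i\theta\sin\nu y}\mid x]$ is within $0.13e^{-3}$ of $J_0(\theta)$.

Since $n\ge2$, Lemma B.2 applies to step $n-1$. With Pinsker's inequality, it shows that the law of $x$ given $x_{n-2}$ is within $O(\gamma)$, in total variation, of a Gaussian of variance $2\gamma$. Now
$$e^{i\nu x-i\theta\sin\nu x}=\sum_jJ_j(\theta)e^{i(1-j)\nu x},$$
so the mean of this variable is within $1.13e^{-6}+O(\gamma)$ of $J_1(\theta)$. Since $J_0(\frac18)J_1(\frac18)>0.06$, we obtain $\operatorname{Re}\mathcal I\ge0.05-O(\gamma)$.

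In both cases $\operatorname{Re}\mathcal I$ is bounded below by a positive constant. As $e^{-s\gamma\xi^2}\ge e^{-1}$ and $b\ge\frac12$, equation (10) gives $\operatorname{Re}\chi_{f_1}\ge c_0\gamma$ for a universal $c_0>0$. Finally, decrease $\gamma_0$ until the $O(\gamma^2)$ bounds on $\chi_{f_0}$ and $\chi_{f_2}$ are at most $c_0\gamma/4$. ∎

## Appendix C Proofs for Section 5

### C.1 Proof of Theorem 5.1

If $H<\log2$, all three lower bounds are negative. Assume therefore that $H\ge\log2$, and set $\xi=(\gamma\sigma)^{-1/2}\ge1/\gamma$. Since $\gamma c^2/\sigma=\gamma^2c^2\xi^2$, we have $c\xi\ge1$. Put $d'=\min\{d,\lceil c^2\xi^2\rceil\}$, so that $c_1\gamma^2d'\ge H$.

Take a model with just two adjacent datasets. Let $U_{\mathcal D'}=K$, where $\nabla K$ applies $f_0$ to each coordinate. Let $\nabla U_{\mathcal D}$ apply $f_1$ to the first $d'$ coordinates and $f_0$ to the others. Then
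$$|\nabla U_{\mathcal D}-\nabla K|\le\sqrt{d'}/(8\xi)\le c,$$
so the model is regular with constant $c$.

Define
$$E=\Big\{x:\ \frac1{d'}\sum_{l\le d'}\cos(\xi x^{(l)})\ge\frac{c_0\gamma}2\Big\}.$$
Given $s_1,\dots,s_n$, the coordinates of the chain are independent. For $2\le k\le n$, Lemma 4.3 and Hoeffding's inequality give
$$\begin{aligned}
\mathbb P(x_k^{\mathcal D'}\in E\mid s_1,\dots,s_n)&\le e^{-c_1\gamma^2d'}&&\text{always},\\
\mathbb P(x_k^{\mathcal D}\in E\mid s_1,\dots,s_n)&\ge1-e^{-c_1\gamma^2d'}&&\text{if }s_k\le\sigma.
\end{aligned}\tag{11}$$

Thus $\{x_n\in E\}$ has probability at least $p/2$ under $\mathcal D$ and at most $e^{-H}$ under $\mathcal D'$. The first claim follows from (F4). The second follows from $2\delta\le p/2\le e^{\varepsilon-H}+\delta$.

For the third claim, consider the event that $x_k\in E$ for some $2\le k\le n$. Its probability is at least $(1-(1-p)^{n-1})/2\ge2\delta$ under $\mathcal D$, and at most $ne^{-H}$ under $\mathcal D'$. ∎

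### C.2 Proof of Theorem 5.2

**Upper bounds for the final draw.** For ULA, use Proposition 4.1(1) with $s_n=1$, followed by (F1). For the other two schemes, Proposition 4.1(2), (F2) and (F1) give
$$\varepsilon^*\le C(c^2+\gamma^2d)+\log(1/\delta).$$
For the randomised midpoint method, $s_n\ge\delta/2$ except with probability $\delta/2$. Applying Proposition 4.1(1) and (F1) conditionally on the $s_k$, and then averaging, also gives
$$\varepsilon^*\le Cc^2(1+\gamma/\delta)+\log(2/\delta).$$

**Lower bounds for the final draw.** First take $U_{\mathcal D'}=|x|^2/2$ and $U_{\mathcal D}=U_{\mathcal D'}-cx^{(1)}$. Given the $s_k$, the variable $x_n^{(1)}$ is Gaussian. Under $\mathcal D'$ it is centred, with variance at most $4$ by (6). Under $\mathcal D$ its mean is
$$c\Big(1-\prod_{k\le n}(1-\gamma+bu_k\gamma^2)\Big)\ge c\,(1-e^{-n\gamma/2})\ge c/3.$$
The event $\{x_n^{(1)}\ge c/3\}$ thus has probability at least $\frac12$ under $\mathcal D$ and at most $e^{-c^2/72}$ under $\mathcal D'$. Hence $\varepsilon^*+\log(1/\delta)\ge c^2/72$ for all three schemes.

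For the Heun scheme, $p=1$ for every $\sigma>0$. Apply Theorem 5.1(2) with $\sigma$ so small that $H=c_1\gamma^2d$.

For the randomised midpoint method, apply it with $\sigma=4\delta$ when $4\delta\le\gamma$. When $4\delta>\gamma$ we have $\gamma c^2/\delta<4c^2$, so the Gaussian example suffices.

**The path.** For the lower bound, take $\sigma=16\delta/n\le\gamma$ and $d$ large. Then $1-(1-\sigma)^{n-1}\ge1-e^{-8\delta}\ge4\delta$, and Theorem 5.1(3) applies.

For the upper bound, take $\sigma=\delta/(4n)$. All the $s_k$ are at least $\sigma$, except with probability at most $\delta/4$. The variables $s_k^{-1}\mathbf 1_{s_k\ge\sigma}$ have mean $\log(1/\sigma)$ and variance at most $1/\sigma$. By Chebyshev's inequality, with probability at least $1-\delta/2$,
$$\sum_{k\le n}\frac1{s_k}\le n\log\frac{4n}\delta+\frac{4n}\delta\le\frac{Cn}\delta.$$
Proposition 4.1(3) and (F1), applied conditionally on the $s_k$, give $\varepsilon^*_{\rm path}\le Cn\gamma c^2/\delta+\log(2/\delta)$. ∎

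### C.3 Proof of Theorem 5.3

Put
$$\tau=\frac1{8m\sqrt d},\qquad\xi=16m\sqrt d\,\gamma^{-9},\qquad\sigma=\frac1{\gamma\xi^2}=\frac{\gamma^{17}}{256m^2d}.$$
Then $\nu\tau=2b\gamma^{-8}\ge\gamma^{-8}$. Let $\nabla K$ apply $f_1$ to each coordinate. Since $f_1'\in[\frac34,\frac54]$, the loss in the statement is admissible.

Take $\mathcal D=(0,\dots,0)$ and $\mathcal D'=(1,0,\dots,0)$. The gradients of the two potentials apply $f_1$ and $f_2$, respectively, to each coordinate. By the last two claims of Lemma 4.3, the bounds (11) hold with $d'=d$.

For the Heun scheme $s_n=0$, so (11) gives the first claim. For the randomised midpoint method, (F4) gives
$$\mathsf D_2(x_n^{\mathcal D}\|x_n^{\mathcal D'})\ge c_1\gamma^2d-2\log(2/\sigma),$$
where the inequality is trivial if $c_1\gamma^2d<\log2$. This proves the second claim.

For the converse, any admissible loss satisfies Assumption 2.1 with $K=U_{\mathcal D'}$ and $c=1/m$. Use Proposition 4.1(1) on $\{s_n\ge1/m\}$ and Proposition 4.1(2) on its complement. By (F2), for a universal constant $C'$,
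$$\exp\mathsf D_2(x_n^{\mathcal D}\|x_n^{\mathcal D'})\le e^{C'/m}+\frac1m\,e^{C'(1+\gamma^2d)}.$$
The right-hand side is at most $e$ when $\log m\ge C(1+\gamma^2d)$ with $C$ large enough. ∎
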